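# Fast Euclidean Distance between Ambiguous Grammars via Kronecker Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Two basic tasks for probabilistic context-free grammars reduce to one sum of squares over all words of a given length: measuring the Euclidean distance between two grammars, and normalizing a squared grammar with signed weights. For hidden Markov models and structured circuits, this sum is computed exactly through a Kronecker product of the model with itself. For grammars it is #P-hard, and even deciding whether two grammars have a nonzero inner product is NP-hard. Existing relative-error algorithms need either nonnegative weights or one parse tree shared by all words.

We give a fully polynomial randomized approximation scheme for every weighted context-free grammar, with arbitrary ambiguity and arbitrary cancellation. For $|R|$ rules and word length $n$ it uses $O(|R|\,n^{3+\omega}\varepsilon^{-2})$ arithmetic operations, where $\omega<2.38$. It extends to sum-product networks whose scopes are unions of boundedly many intervals. We also obtain a sampler for squared grammars and a guarantee that holds for all rule weights simultaneously. A lower bound shows that our sketch size is optimal for unbiased linear sketches of this kind over large alphabets.

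## 1 Introduction

Probabilistic context-free grammars (PCFGs) are standard models for natural language, RNA structure and source code. The grammars used in learning are highly *ambiguous*: the probability of one word is a sum over exponentially many parse trees. The inside algorithm evaluates this sum in cubic time. Questions that involve two copies of a model are much harder. The central one is to compute

$$Z(f):=\sum_{w\in\Sigma^n}|f(w)|^2 .$$

If $f=p-p'$, this is the squared Euclidean distance between two models. If $f$ has signed or complex weights, it is the partition function of the squared model $|f(w)|^2/Z(f)$, also called a Born machine.

For automata, and for circuits with one fixed tree of variable splits, $Z(f)$ has an exact Kronecker-product recursion. This is why the theory of squared circuits is built on that restriction [VCL+21, LSM+24]. The recent approximation scheme for total variation distance also assumes a common tree [BCFM26]. A grammar sums over all trees, and the recursion breaks down. Sampling words does not repair it, because $Z(f)$ is often exponentially small.

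Sketching is applied to a Kronecker-product recursion in the work of Jiang, Man, Song, Yu and Zhuo on graph kernels [JMS+22]. They never form the Kronecker product of two graphs. They replace it by ordinary matrix products, and compress the operand from both sides with random sketches at every layer. This leads to the question studied here:

> *Can the norm of an arbitrary weighted grammar be approximated to relative error in polynomial time?*

To our knowledge, no subexponential algorithm was known. We answer the question positively in two steps.

1. We sketch each letter to a small matrix with a left and a right index, independently at each position.
2. Each Kronecker product in the inside recursion then becomes a matrix product. Matrix products are associative, so all parse trees of a word give the same sketch. Contributions of different trees therefore cancel exactly, and the error scales with what remains.

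Our results are as follows.

- We give a fully polynomial randomized approximation scheme (FPRAS) for $Z(f)$ for all weighted grammars, and for all circuits whose scopes are unions of $O(1)$ intervals (Theorem 5.5). It yields relative approximations of Euclidean and kernel distances between arbitrary PCFGs at a given length.
- One polynomial-size random choice approximates $Z$ for all rule weights at once (Theorem 5.7). Squared grammars can be sampled in polynomial time (Theorem 5.8).
- We approximate the distance between PCFGs over words of all lengths. The running time is polynomial in the expected derivation size and polylogarithmic in the inverse additive error (Theorem 5.9).
- We prove a matching lower bound on the sketch size (Theorem 5.10).

## 2 Related work

**Distances between sequence models.** The Euclidean distance between hidden Markov models is computable in polynomial time [LP02, CMR07]. The co-emission probability of a hidden Markov model and a grammar is treated in [JLP01]. For two PCFGs, computing the distance over all lengths exactly involves undecidable questions [HSN14]. There is an FPRAS for total variation distance between circuits with a common tree [BCFM26]. There is also one for counting the words of a grammar [MC24], but it relies on the absence of cancellation.

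**Squared circuits.** Squaring a general decomposable circuit is #P-hard [VCL+21]. Tractable squared models assume a common tree [LSM+24] or impose orthogonality on the parameters [LJV25]. Circuits with interval scopes are studied in [ZWAV25], for exact multiplication with structured circuits. We make no assumption on the parameters.

**Sketching and matrix substitution.** Both ingredients of our estimator have precedents.

- Bogdanov and Wee [BW05] evaluate a noncommutative circuit at random matrices to test whether it is zero.
- Random matrix substitutions give low-variance estimators of the permanent [CRS03, MR12]. There the obstacle is evaluating the estimator.
- Our linear map is a variant of the tensor-train projection of Rakhshan and Rabusseau [RR20]. Lemma 5.3 is the counterpart of their variance bound, and we prove it by the domain-wall calculation for random tensor networks [HNQ+16].

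Our contribution is that this one projection can be evaluated on all parse trees together, which solves the problem above, along with the consequences and the optimality theorem. The partial-trace identity in our lower bound is related to the analysis of Kronecker trace estimators in [MA23].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $q=|\Sigma|$. For functions on words, $\langle f,g\rangle=\sum_w f(w)\overline{g(w)}$ and $Z(f)=\|f\|^2$. For functions of disjoint sets of positions, $f\otimes g$ is their product. We fix $\omega<2.38$ such that two $b\times b$ matrices can be multiplied in $O(b^\omega)$ operations. Input weights have rational real and imaginary parts, and $n$ is given in unary.

## 3 Preliminaries

**Weighted grammars.** A weighted grammar in Chomsky normal form has a set $R$ of rules $A\to BC$ and $A\to a$, each with a complex weight $\theta$. The value $f(w)$ is the sum, over parse trees of $w$, of the product of the rule weights. A PCFG is the case where the weights of each nonterminal form a probability vector.

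**Circuits.** Each gate of a circuit has a nonempty *scope* $S\subseteq[n]$ and computes a function on $\Sigma^S$. There are three kinds of gates.

- An *input gate* has scope $\{t\}$ and lists the nonzero values of its function.
- A *sum gate* takes a linear combination of gates with the same scope.
- A *product gate* computes $f\otimes g$ from two gates with disjoint scopes.

The output has scope $[n]$. These are the smooth, decomposable sum-product networks, with signed weights allowed. The size $|C|$ counts gates, wires and listed values.

**Definition 3.1.** A circuit is *$k$-contiguous* if every scope is a union of at most $k$ intervals.

Let $f_{A,i,j}$ be the function generated by nonterminal $A$ on positions $i,\dots,j$. Then $f_{A,i,i}(a)=\theta_{A\to a}$, and

$$f_{A,i,j}=\sum_{A\to BC}\theta_{A\to BC}\sum_{m=i}^{j-1}f_{B,i,m}\otimes f_{C,m+1,j}\qquad(i<j).\tag{1}$$

So a weighted grammar at length $n$ is a $1$-contiguous circuit of size $O(|R|n^3)$. The difference of two grammars needs one more sum gate. The forward table of a pair hidden Markov model is $2$-contiguous. The chart of a binary multiple context-free grammar of fan-out $k$ [SMFK91] is $k$-contiguous.

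## 4 Inner Products of Grammars Revisited

Suppose every interval is always split at the same point. Then the inner products of all gates follow from

$$\langle f\otimes g,\ f'\otimes g'\rangle=\langle f,f'\rangle\,\langle g,g'\rangle .$$

In (1), however, we also meet products whose split points differ. This identity does not apply to them, and the obstacle is computational. The following is a folklore mirror-image reduction, proved in Appendix E.

**Proposition 4.1.** *Computing $Z(f)$ exactly for a weighted grammar is #P-hard. Deciding whether $\langle p,p'\rangle>0$ for two PCFGs at length $n$ is NP-hard.*

So expanding $Z(p-p')$ into three inner products does not help. The cross term has no FPRAS unless NP = RP. Even relative approximations of all three terms would not control their difference. We must sketch $p-p'$ itself.

## 5 Approximate norms via iterative sketching

Set $b=n+1$. For each position $t\in[n]$ and letter $a\in\Sigma$, draw a $b\times b$ matrix $M_{t,a}$. All entries are independent. Each entry is $0$ with probability $1/2$, and equals each of $\pm1\pm\mathrm i$ with probability $1/8$.

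Number the gaps around the positions by $0,\dots,n$, so that position $t$ lies between gaps $t-1$ and $t$. For $S\subseteq[n]$, let $\partial S$ be the set of gaps $t$ such that exactly one of $t,t+1$ lies in $S$. If $S$ has $j$ maximal intervals, then $|\partial S|=2j$.

**Definition 5.1 (Sketch).** For $f$ on $\Sigma^S$, let $\Phi_S(f)$ be the tensor with one index $i_t\in[b]$ for each $t\in\partial S$, given by

$$\Phi_S(f)=\sum_{w\in\Sigma^S}f(w)\sum_{(i_t):\ t,\,t+1\in S}\ \prod_{t\in S}M_{t,w_t}[i_{t-1},i_t].$$

Given $J$ independent copies, put

$$\Phi(f)=(Jb^{n+1})^{-1/2}\big(\Phi^{(1)}_{[n]}(f),\dots,\Phi^{(J)}_{[n]}(f)\big).$$

For an interval $S=[i,j]$, the tensor $\Phi_S(f)$ is the matrix $\sum_w f(w)M_{i,w_i}\cdots M_{j,w_j}$.

**Fact 5.2 (Kronecker products become contractions).** *The map $\Phi_S$ is linear. For disjoint $S$ and $T$, the tensor $\Phi_{S\cup T}(f\otimes g)$ is obtained by multiplying $\Phi_S(f)$ and $\Phi_T(g)$ and summing over the indices in $\partial S\cap\partial T$.*

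Write $X_{A,i,j}=\Phi_{[i,j]}(f_{A,i,j})$. For a grammar, the whole algorithm is the inside algorithm over matrices:

$$X_{A,i,i}=\sum_a\theta_{A\to a}M_{i,a},\qquad X_{A,i,j}=\sum_{A\to BC}\theta_{A\to BC}\sum_{m=i}^{j-1}X_{B,i,m}\,X_{C,m+1,j}.\tag{2}$$

The error depends only on the function being sketched, and not on the circuit that computes it.

**Lemma 5.3 (Error bound of the sketch).** *For all $f,g:\Sigma^n\to\mathbb C$,*

$$\mathbb E\langle\Phi f,\Phi g\rangle=\langle f,g\rangle,\qquad \mathbb E\,\big|\langle\Phi f,\Phi g\rangle-\langle f,g\rangle\big|^2\le\|f\|^2\|g\|^2/J .$$

Fact 5.2 is proved in Appendix B and Lemma 5.3 in Appendix C.

### 5.1 Running time analysis

**Theorem 5.4 (Running time).** *For a $k$-contiguous circuit $C$, the number $\|\Phi f\|^2$ can be computed exactly with $O(J|C|(n+1)^{3k})$ arithmetic operations on numbers of polynomial bit length. For a weighted grammar, $O(J|R|n^{3+\omega})$ operations suffice.*

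*Proof sketch.* Store $\Phi_S$ at every gate. A product gate involves at most $3k$ distinct indices. For a grammar it is one matrix product. Details are in Appendix B. ∎

### 5.2 Error analysis

**Theorem 5.5 (Main theorem).** *Let $f$ be given by a $k$-contiguous circuit, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, we can compute $\widetilde Z$ with*

$$(1-\varepsilon)Z(f)\le\widetilde Z\le(1+\varepsilon)Z(f),$$

*using $O(|C|(n+1)^{3k}\varepsilon^{-2}\log(1/\delta))$ operations on numbers of polynomial bit length. For a weighted grammar the bound is $O(|R|n^{3+\omega}\varepsilon^{-2}\log(1/\delta))$.*

*Proof.* Take $J=\lceil9/\varepsilon^2\rceil$. By Lemma 5.3 and Chebyshev's inequality, $\|\Phi f\|^2$ misses the stated range with probability at most $1/9$. If $f=0$, it is always zero. Return the median of $O(\log(1/\delta))$ independent runs, and apply Theorem 5.4. ∎

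The theorem also covers image circuits whose scopes are arbitrary rectangles [PD11]. On a $\sqrt n\times\sqrt n$ image these are $\sqrt n$-contiguous, so the cost is $|C|\,2^{O(\sqrt n\log n)}$ at constant accuracy.

The next four results are proved in Appendix D. In each of them $k$ is fixed.

**Corollary 5.6 (Distances).** *Each of the following has an FPRAS.*

1. *The Euclidean distance between two arbitrary PCFGs on $\Sigma^n$, with or without conditioning on the length.*
2. *Their maximum mean discrepancy for a kernel $\prod_t\kappa(w_t,w_t')$, where $\kappa=L^*L$ and $L$ is given.*
3. *The infidelity $1-|\langle f,g\rangle|^2/(Z(f)Z(g))$ of two nonzero $k$-contiguous circuits.*

In training, the weights depend on earlier estimates, so a guarantee for each fixed model is not enough. The following guarantee is uniform.

**Theorem 5.7 (All weights at once).** *Suppose each value $f_\theta(w)$ is a polynomial of degree at most $d$ in $\theta\in\mathbb R^P$. Draw $O(P\log(d+n+1)+\log(1/\delta))$ independent sketches with $J=\lceil9/\varepsilon^2\rceil$. Let $\widetilde Z(\theta)$ be the median of their values $\|\Phi f_\theta\|^2$. With probability at least $1-\delta$,*

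$$(1-\varepsilon)Z(f_\theta)\le\widetilde Z(\theta)\le(1+\varepsilon)Z(f_\theta)\qquad\text{for every }\theta\in\mathbb R^P .$$

For a grammar with complex weights, $P=2|R|$ and $d=2n-1$. Replacing $Z$ by $\widetilde Z$ then changes the average log-likelihood of the squared model by at most $2\varepsilon$, for every parameter vector and every data set. This concerns evaluating the objective. We make no claim about optimizing it.

**Theorem 5.8 (Sampling).** *For a nonzero $k$-contiguous circuit, we can sample from a distribution within total variation distance $\delta$ of $|f(w)|^2/Z(f)$. The time is polynomial in the input size and $\log(1/\delta)$.*

**Theorem 5.9 (All lengths).** *Let $p,p'$ be PCFGs in which the expected number of rule applications from every nonterminal is at most a given number $\tau$. Let $\Delta$ be their Euclidean distance over $\Sigma^*$. With probability at least $1-\delta$, we can compute $\widetilde\Delta$ with*

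$$(1-\varepsilon)(\Delta-\eta)\le\widetilde\Delta\le(1+\varepsilon)\Delta .$$

*The time is polynomial in the input size, $\tau$, $1/\varepsilon$, $\log(1/\eta)$ and $\log(1/\delta)$.*

Removing $\eta$ altogether would decide whether two such grammars are equivalent. Decidability of PCFG equivalence is a long-standing open question [HSN14].

### 5.3 Sketch size analysis

Call a random linear map $\Psi$ on $\mathbb C^{\Sigma^n}$ *$(k,D)$-compositional* if the following holds in every outcome. For each nonempty union $S$ of at most $k$ intervals, there is a linear map $\Psi_S$ into $\mathbb C^D$ such that $\Psi(f\otimes g)$ depends on $f$ only through $\Psi_S(f)$. This says that a gate of scope $S$ can be summarized by $D$ numbers.

By Fact 5.2, our sketch is compositional with $D=J(n+1)^{2k}$. By Lemma 5.3, it has relative variance at most $\varepsilon^2$ when $J=\lceil\varepsilon^{-2}\rceil$.

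**Theorem 5.10 (Lower bound).** *Let $0<\varepsilon\le1$ and $q\ge n/\varepsilon^2$. Let $\Psi$ be $(k,D)$-compositional. Suppose $\|\Psi v\|^2$ has mean $1$ and variance at most $\varepsilon^2$ for every unit vector $v=v_1\otimes\cdots\otimes v_n$. Then*

$$D\ge\frac1{7\varepsilon^2}\sum_{j=1}^k\binom{n+1}{2j}.$$

For fixed $k$, the optimal size in this model is therefore $\Theta(n^{2k}/\varepsilon^2)$. With unrestricted scopes it is $\Omega(2^n)$. This is a bound on sketches, not on all algorithms. The proof is in Appendix E.

## 6 Conclusion

The norm of a weighted grammar can be approximated to relative error in polynomial time, whatever its ambiguity and signs. Two-sided sketches turn the Kronecker products of the inside algorithm into matrix products, and associativity makes the result independent of the parse. Squared grammars can thus be normalized, sampled and compared efficiently.

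Two questions remain open. The first is relative approximation of the total variation distance between ambiguous PCFGs. The second is normalization of squared circuits with unrestricted scopes, where Theorem 5.10 rules out the present method.

# Appendix

Appendix A collects the tools we use. Appendix B proves the product rule and the running time. Appendix C proves the error bound, and Appendix D derives its consequences. Appendix E contains the lower bounds.

## A Preliminaries

**Fact A.1 (Moments of the entries).** *For the independent entries $z_\alpha$ of Section 5,*

$$\mathbb E\,z_\alpha\bar z_\gamma=\mathbf 1_{\alpha=\gamma},\qquad \mathbb E\,z_\alpha z_{\alpha'}\bar z_\gamma\bar z_{\gamma'}=\mathbf 1_{\alpha=\gamma}\mathbf 1_{\alpha'=\gamma'}+\mathbf 1_{\alpha=\gamma'}\mathbf 1_{\alpha'=\gamma}.$$

*Proof.* The law of $z$ is invariant under multiplication by $\mathrm i$. So $\mathbb E z^r\bar z^s=0$ for distinct $r,s\in\{0,1,2\}$. Also $\mathbb E|z|^2=1$ and $\mathbb E|z|^4=2$. Independence gives both identities. ∎

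**Fact A.2 ([GJ95]).** *Consider a class of sets indexed by $\theta\in\mathbb R^P$. Suppose membership of a point $x$ is a Boolean formula in $s$ polynomial inequalities of degree at most $d$ in $(x,\theta)$. Then the class has VC dimension at most $2P\log_2(8eds)$.*

**Fact A.3 ([VC71]).** *For a class of VC dimension $V$, draw $O(V+\log(1/\delta))$ independent samples. With probability at least $1-\delta$, every set in the class has empirical frequency within $1/4$ of its probability.*

**Fact A.4 (Hoeffding's lemma).** *If $Y\in[0,c]$, then $\mathbb Ee^{sY}\le\exp(s\,\mathbb EY+s^2c^2/8)$.*

**Fact A.5.** *For a uniformly random unit vector $v\in\mathbb C^q$, we have $\mathbb Evv^*=I/q$ and $\mathbb E(vv^*)^{\otimes2}=(I+F)/(q(q+1))$. Here $F$ exchanges the two tensor factors.*

## B Sketch formulas and running time

**Proof of Fact 5.2.** Linearity is immediate. Since $S$ and $T$ are disjoint, a gap lies in $\partial S\cap\partial T$ exactly when one neighboring position is in $S$ and the other is in $T$. The gaps summed over in $\Phi_{S\cup T}$ are therefore those summed over in $\Phi_S$, those summed over in $\Phi_T$, and those in $\partial S\cap\partial T$.

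Fix the indices in $\partial S\cup\partial T$. The summand of $\Phi_{S\cup T}(f\otimes g)$ is then a product of an $S$-part and a $T$-part with no common summation variable. Summing the two parts gives the corresponding entries of $\Phi_S(f)$ and $\Phi_T(g)$. It remains only to sum over $\partial S\cap\partial T$. ∎

**Proof of Theorem 5.4.** Consider one of the $J$ copies. Process the gates from the inputs to the output, storing $\Phi_S$ of each gate's function. We generate only those $M_{t,a}$ that an input gate uses.

*Input and sum gates.* Each listed input value costs $O(b^2)$. Each wire into a sum gate costs $O(b^{2k})$.

*Product gates.* The set $\partial(S\cup T)$ is the symmetric difference of $\partial S$ and $\partial T$. Hence

$$|\partial S\cup\partial T|=\tfrac12\big(|\partial S|+|\partial T|+|\partial(S\cup T)|\big)\le3k .$$

The contraction in Fact 5.2 thus costs $O(b^{3k})$. For a grammar, (2) has $O(|R|n^3)$ matrix products, each of cost $O(b^\omega)$.

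*Bit length.* Regard each sum weight and each listed input value as a separate parameter. The two children of a product gate have disjoint scopes. All scopes are nonempty, so these children have no common descendant. It follows that each gate value is a sum of at most $2^{|C|}$ monomials, and each monomial uses a parameter at most once.

The product of all input denominators is therefore a common denominator, and all numerators have polynomial length. An entry of $\Phi_S$ is a combination of these values with Gaussian-integer coefficients of total magnitude at most $(2qb)^n$. Finally, $\|\Phi f\|^2$ is a sum of squared moduli divided by the integer $Jb^{n+1}$. ∎

## C Error bound of the sketch

**Proof of Lemma 5.3.** The quantity $\langle\Phi f,\Phi g\rangle$ is an average of $J$ independent copies, so it suffices to treat $J=1$. Call the inner product $X$. Then

$$X=b^{-(n+1)}\sum_{w,v}\sum_{i,i'}f(w)\overline{g(v)}\prod_{t=1}^nM_{t,w_t}[i_{t-1},i_t]\ \overline{M_{t,v_t}[i'_{t-1},i'_t]},$$

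where $i,i'\in[b]^{\{0,\dots,n\}}$ satisfy $i_0=i_0'$ and $i_n=i_n'$.

**Part 1. The mean.** By Fact A.1, only terms with $v=w$ and $i'=i$ survive. There are $b^{n+1}$ choices of $i$, so $\mathbb EX=\langle f,g\rangle$.

**Part 2. Expanding the second moment.** Write

$$\overline X=b^{-(n+1)}\sum_{w',v'}\sum_{j,j'}g(w')\overline{f(v')}\prod_{t=1}^nM_{t,w'_t}[j_{t-1},j_t]\ \overline{M_{t,v'_t}[j'_{t-1},j'_t]},$$

with $j_0=j_0'$ and $j_n=j_n'$. Different positions use independent matrices. At each position $t$, Fact A.1 gives a sum of two terms in $\mathbb E X\overline X$.

- The *straight* term forces $(v_t,v'_t)=(w_t,w'_t)$, and forces $(i'_s,j'_s)=(i_s,j_s)$ for $s\in\{t-1,t\}$.
- The *crossed* term forces $(v_t,v'_t)=(w'_t,w_t)$, and forces $(i'_s,j'_s)=(j_s,i_s)$ for $s\in\{t-1,t\}$.

Expand the product over $t$, and let $S\subseteq[n]$ be the set of crossed positions. For fixed $S$, the sum over letters and the sum over indices separate.

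**Part 3. The letters.** The pair $(v,v')$ is obtained from $(w,w')$ by exchanging the letters in $S$. This is a bijection of $\Sigma^n\times\Sigma^n$. By Cauchy–Schwarz,

$$c_S:=\sum_{w,w'}f(w)g(w')\,\overline{g(v)f(v')}\qquad\text{satisfies}\qquad|c_S|\le\|f\|^2\|g\|^2 .$$

Moreover $c_\emptyset=|\langle f,g\rangle|^2$.

**Part 4. The indices.** The boundary conditions at gaps $0$ and $n$ act as straight positions $0$ and $n+1$. So each gap $s$ receives one constraint from each side.

If $s\notin\partial S$, the two constraints coincide, and $(i_s,j_s,i_s',j_s')$ has $b^2$ possible values. If $s\in\partial S$, they force all four indices to be equal, leaving $b$ values. Including the factor $b^{-2(n+1)}$, we obtain

$$\mathbb E|X|^2=\sum_{S\subseteq[n]}c_S\,b^{-|\partial S|}.$$

**Combining the parts.** The map $S\mapsto\partial S$ is a bijection onto the even-size subsets of $\{0,\dots,n\}$. Since $b=n+1$,

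$$\mathbb E|X|^2-|\langle f,g\rangle|^2\le\|f\|^2\|g\|^2\sum_{j\ge1}\binom{n+1}{2j}b^{-2j}\le\|f\|^2\|g\|^2\sum_{j\ge1}\frac1{(2j)!}\le\|f\|^2\|g\|^2 .\qquad∎$$

## D Distances, uniformity and sampling

### D.1 Proof of Corollary 5.6

For item 1, apply Theorem 5.5 to $p-p'$. To condition on the length, first divide each grammar by its total probability on $\Sigma^n$. The inside algorithm computes this total exactly.

For item 2, the squared discrepancy is $\|L^{\otimes n}(p-p')\|^2$. Applying $L$ to the function of each input gate gives a circuit for $L^{\otimes n}(p-p')$ with the same scopes. Theorem 5.5 applies to it.

For item 3, the infidelity equals $\min_{c\in\mathbb C}\|f-cg\|^2/\|f\|^2$. Fix an orthonormal basis of $\mathrm{span}\{f,g\}$, for the analysis only. Let $G$ be the Gram matrix of its image under $\Phi$, with $J=\lceil36/\varepsilon^2\rceil$. Lemma 5.3 gives

$$\mathbb E\|G-I\|_F^2\le4/J\le\varepsilon^2/9 .$$

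So with probability at least $8/9$, all squared norms in the span are preserved within $1\pm\varepsilon$. On this event, $\min_c\|\Phi f-c\,\Phi g\|^2/\|\Phi f\|^2$ is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the infidelity. It is computed exactly from the Gram matrix of $\Phi f$ and $\Phi g$. Rescale $\varepsilon$ and take a median. ∎

### D.2 Proof of Theorem 5.7

Let $x$ list the real and imaginary parts of all random entries in one sketch $\Phi_x$. For each $\theta$, define

$$B_\theta=\{x:\|\Phi_xf_\theta\|^2>(1+\varepsilon)Z(f_\theta)\}\ \cup\ \{x:\|\Phi_xf_\theta\|^2<(1-\varepsilon)Z(f_\theta)\}.$$

These are two polynomial inequalities of degree at most $2(d+n)$ in $(x,\theta)$. By Fact A.2, the class $\{B_\theta\}$ has VC dimension $O(P\log(d+n+1))$. Each $B_\theta$ has probability at most $1/9$, as in the proof of Theorem 5.5.

By Fact A.3, with probability at least $1-\delta$, every $B_\theta$ contains at most a fraction $1/9+1/4<1/2$ of the sampled sketches. The median is then in the required range for every $\theta$. ∎

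### D.3 Proof of Theorem 5.8

We use the rejection method of [JVV86]. For a prefix $x$, let $Z(x)=\sum_y|f(xy)|^2$. Deleting the input values inconsistent with $x$ leaves a $k$-contiguous circuit, so Theorem 5.5 estimates $Z(x)$. Use accuracy $1/(8n)$ and fresh randomness for each estimate. Write $\mu(w)=|f(w)|^2/Z(f)$.

First compute an estimate $\widetilde Z_0$ of $Z(f)$. One round then proceeds as follows.

1. Choose letters from left to right. After prefix $x$, choose $a$ with probability proportional to $\widetilde Z(xa)$.
2. Let $w$ be the resulting word, and let $r$ be the product of the probabilities used.
3. Accept $w$ with probability $\min\{1,\ |f(w)|^2/(2\widetilde Z_0r)\}$.

Consider an ideal run in which every inaccurate estimate is replaced by the true value. Each conditional probability is then at least $1-1/(4n)$ times the true one. Hence $r\ge\frac34\mu(w)$. Also $\frac78Z(f)\le\widetilde Z_0\le\frac98Z(f)$. So the ratio in step 3 is at most $16/21$, and the minimum is never active.

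Given $\widetilde Z_0$, a round therefore outputs $w$ with probability exactly $|f(w)|^2/(2\widetilde Z_0)$. An accepted word has law $\mu$, and each round accepts with probability at least $4/9$.

Run at most $m=\lceil2\ln(2/\delta)\rceil$ rounds, and output an arbitrary word if none accepts. In the ideal run this happens with probability at most $\delta/2$. Give each estimate failure probability $\delta/(2(mnq+1))$. The real and ideal runs then differ with probability at most $\delta/2$. ∎

### D.4 Proof of Theorem 5.9

Consider either grammar. Let $T_A$ be the number of rule applications starting from $A$, and let $\tau_A=\mathbb ET_A\le\tau$. Note that $\tau\ge1$. Put $\lambda=1/(2\tau^2)$. We claim that

$$\mathbb Ee^{\lambda T_A}\le e^{2\lambda\tau_A}.$$

Let $T_A^{(h)}$ count only applications at depth less than $h$. We prove the bound for $T_A^{(h)}$ by induction on $h$. The case $h=0$ is trivial.

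Let $Y=\tau_B+\tau_C$ if the first rule is $A\to BC$, and $Y=0$ if it is a terminal rule. Then $Y\in[0,2\tau]$ and $\mathbb EY=\tau_A-1$. The two subtrees are independent given the first rule. By the induction hypothesis and Fact A.4,

$$\mathbb Ee^{\lambda T_A^{(h+1)}}\le e^\lambda\,\mathbb Ee^{2\lambda Y}\le\exp\big(\lambda+2\lambda(\tau_A-1)+2\lambda^2\tau^2\big)=e^{2\lambda\tau_A}.$$

Monotone convergence proves the claim.

A word of length $\ell$ needs at least $\ell$ rule applications, and $2\lambda\tau\le1$. By Markov's inequality, words longer than $N=\lceil2\tau^2\ln(2e/\eta)\rceil$ have total probability at most $\eta/2$ in each grammar.

Let $\Delta_N$ be the Euclidean distance restricted to lengths at most $N$. The Euclidean norm of the remaining part is at most its $\ell_1$ norm, so $\Delta-\eta\le\Delta_N\le\Delta$. Apply Theorem 5.5 at each length up to $N$, with accuracy $\varepsilon/2$ and failure probability $\delta/N$. Add the estimates and take a square root to relative accuracy $\varepsilon/4$. The result is within $1\pm\varepsilon$ of $\Delta_N$. ∎

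## E Lower bounds

### E.1 Proof of Proposition 4.1

Take a 3-CNF formula with $v$ variables and $2c$ clauses, repeating a clause if necessary. Split a word of length $n=2cv$ into blocks $y_1,\dots,y_{2c}\in\{0,1\}^v$. Define two languages.

- In $L_1$, for each $j\in[c]$, the block $y_{2j}$ is the reverse of $y_{2j-1}$, and $y_{2j-1}$ satisfies clauses $2j-1$ and $2j$.
- In $L_2$, for each $j\in[c-1]$, the block $y_{2j+1}$ is the reverse of $y_{2j}$.

A word in both languages has all odd blocks equal. So $L_1\cap L_2$ is in bijection with the satisfying assignments.

Each language has an unambiguous, acyclic grammar of polynomial size. A mirrored pair of blocks is generated from the outside in. The nonterminal records the pair, the number of bits read, and which of its two clauses are already satisfied. These pairs and the unconstrained bits are then concatenated.

With unit weights, the grammars compute the indicators $f$ and $g$ of $L_1$ and $L_2$. Then

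$$2\,|L_1\cap L_2|=Z(f+g)-Z(f)-Z(g),$$

which proves #P-hardness.

For the second claim, we may assume $L_1\neq\emptyset$, since otherwise the formula is unsatisfiable. Delete the nonterminals that derive no word, and choose uniformly among the remaining rules of each nonterminal. This gives PCFGs with supports $L_1$ and $L_2$. Their inner product is positive exactly when the formula is satisfiable. ∎

### E.2 Proof of Theorem 5.10

Fix an outcome of $\Psi$, and let $H=\Psi^*\Psi$. For $S\subseteq[n]$, let $H_S$ be the partial trace of $H$ over the positions outside $S$. It is positive semidefinite and has trace $\operatorname{tr}H$. For $f$ on $\Sigma^S$,

$$f^*H_Sf=\sum_{y\in\Sigma^{[n]\setminus S}}\|\Psi(f\otimes e_y)\|^2 .$$

Suppose $S$ is a nonempty union of at most $k$ intervals. The right side vanishes on the kernel of $\Psi_S$, so $H_S$ has rank at most $D$. By Cauchy–Schwarz on its eigenvalues,

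$$\operatorname{tr}(H_S^2)\ge(\operatorname{tr}H)^2/D .$$

There are $N_k=\sum_{j=1}^k\binom{n+1}{2j}$ such sets. Also $\operatorname{tr}(H_\emptyset^2)=(\operatorname{tr}H)^2$.

Choose $v_1,\dots,v_n$ as independent uniform unit vectors. By Fact A.5, $\mathbb E_v\|\Psi v\|^2=\operatorname{tr}H/q^n$. Expanding $\bigotimes_t(I+F_t)$ over subsets of positions gives

$$\mathbb E_v\|\Psi v\|^4=\frac{1}{(q(q+1))^n}\sum_{S\subseteq[n]}\operatorname{tr}(H_S^2)\ \ge\ \Big(1+\frac1q\Big)^{-n}\Big(1+\frac{N_k}D\Big)\Big(\frac{\operatorname{tr}H}{q^n}\Big)^2 .$$

Now average over $\Psi$. By assumption, the left side is at most $1+\varepsilon^2$. Unbiasedness gives $\mathbb E\operatorname{tr}H=q^n$, so by Jensen's inequality the last factor has mean at least $1$. Since $n/q\le\varepsilon^2\le1$,

$$1+\frac{N_k}D\le(1+\varepsilon^2)\,e^{\varepsilon^2}\le e^{2\varepsilon^2}\le1+7\varepsilon^2 .$$

Rearranging gives $D\ge N_k/(7\varepsilon^2)$. ∎
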